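# Smoothed Nested Testing Beyond Log-Concave Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Loper, Lei, Fithian and Tansey proposed testing hypotheses on a directed acyclic graph after merging each $p$-value with those of its descendants. Their main theorem yields false discovery rate control when the merged statistic is a sum of terms with log-concave null densities. We enlarge this class in two directions and show that both extensions are sharp. First, it suffices that the distribution functions be log-concave. For weighted sums built from a law with finite mean, this condition is also necessary. Second, we prove that independent Pareto variables with a common tail index of at most $1/2$ increase stochastically with their sum, a heavy-tailed counterpart of Efron's theorem. Together these results settle the whole family of power means: smoothing with exponent $r$ controls the false discovery rate on every graph if and only if $r\le-2$ or $r\ge0$. The Lévy combination is valid on every graph, whereas the harmonic mean and the Cauchy combination are not. The guarantees allow conservative null $p$-values.

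## 1 Introduction

We study multiple testing on a directed acyclic graph in which a hypothesis can be false only if its ancestors are false. Evidence against a node is then also evidence against every node above it. Loper et al. (2019) exploit this by *smoothing*: they replace each $p$-value by a combination of the $p$-values at that node and below it, and pass the result to the DAGGER procedure of Ramdas et al. (2019).

Smoothed $p$-values are dependent, so the false discovery rate (FDR) guarantee requires an argument. Theorem 1 of Loper et al. treats sums $\sum_c H_{vc}^{-1}(p_c)$ in which every density $H_{vc}'$ is log-concave. It shows that the smoothed $p$-values are positively regression dependent on the subset of nulls (PRDS), provided the null $p$-values are independent and exactly uniform. This covers the methods of Fisher and Stouffer. It excludes every heavy-tailed combination, although these are the usual choice when only a few descendants are expected to carry signal.

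This paper locates the boundary of validity for two large families of smoothers. The table lists the consequences for common rules, where $r$ is the exponent of a weighted power mean.

| Smoother | Loper et al., Theorem 1 | This paper |
|---|---|---|
| $r\le -2$ | not covered | PRDS; FDR controlled |
| $-2<r<0$, including the harmonic mean | not covered | FDR control fails on some graphs |
| $0\le r\le1$ | FDR controlled for uniform nulls | also for conservative nulls |
| $r>1$ | not covered | FDR controlled, although PRDS can fail |
| Lévy combination | not covered | FDR controlled |
| Cauchy combination | not covered | FDR can exceed $1.06\,\alpha$ |

The main new ingredient is the monotonicity theorem for Pareto sums, Theorem 5 in Appendix A.

## 2 Background

DAGGER extends the tree procedure of Lynch and Guo (2016) to general graphs. Ramdas et al. (2019) prove its validity under positive dependence and for Simes combinations. For other combinations they use reshaped thresholds, which cost power. Loper et al. (2019) remove the reshaping for log-concave sums and for single order statistics. The closest later work we know is Bogomolov and Nandi (2025), who apply smoothing to weighted and filtered versions of the Benjamini–Hochberg procedure. Their results without reshaping cover Simes' function and the two classes of Loper et al., the latter with uniform nulls.

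Power means of $p$-values are studied by Vovk and Wang (2020). The harmonic mean, Cauchy and Lévy combinations were proposed by Wilson (2019), Liu and Xie (2020) and Wilson (2021). These works concern the validity of a combined test under dependence among its inputs. Our question concerns the dependence among many combinations whose inputs overlap.

The theorem of Loper et al. rests on Efron (1965): independent variables with log-concave densities increase stochastically with their sum. We use Efron's induction together with the standard quantile coupling; see Shanthikumar (1987) for related extensions. Liggett (2000) and Luczak and Winkler (2004) obtain such monotonicity for certain heavy-tailed lattice laws that arise from counting trees. Denuit et al. (2025) show that it can fail for regularly varying densities.

The index $1/2$ is known to be critical in other problems. Simon (2011) finds it for multiplicative strong unimodality of positive stable laws. Shneer (2026) proves that two independent Pareto variables satisfy $\mathrm{pr}(Y_1+Y_2>s)\le2\,\mathrm{pr}(Y_1>s)$ for all $s$ exactly when the index is at most $1/2$. The failure of this inequality is an input to our counterexamples. Our method of counting zeros through the boundary argument of a Laplace transform is in the spirit of Kwaśnicki (2020).

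## 3 Smoothers for Nested Hypotheses

### 3.1 Smoothed $p$-values

Each node $v$ of a finite directed acyclic graph carries a null hypothesis and a $p$-value $p_v$. Let $\mathcal C_v$ consist of $v$ and its descendants, and let $\bar{\mathcal S}$ be the set of true nulls. The following holds throughout.

**Assumption 1.** If $v\in\bar{\mathcal S}$, then $\mathcal C_v\subseteq\bar{\mathcal S}$. The null $p$-values are super-uniform, mutually independent, and jointly independent of the nonnull $p$-values.

The nonnull $p$-values are otherwise arbitrary. The *uniform case* is the case in which the null $p$-values are exactly uniform.

Given a function $f_v$ of $p_{\mathcal C_v}$, let $F_v$ be its distribution function under independent uniform inputs. The smoothed $p$-value is
$$\tilde p_v=q_v(p_{\mathcal C_v}),\qquad q_v=F_v\circ f_v .$$

### 3.2 Merging by weighted sums

We consider
$$f_v(p_{\mathcal C_v})=\sum_{c\in\mathcal C_v}w_{vc}H_{vc}^{-1}(p_c). \tag{1}$$
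The weights at each node are nonnegative and not all zero, and terms of weight zero are omitted. Each $H_{vc}$ is a continuous distribution function that is strictly increasing where $0<H_{vc}<1$. We define $H_{vc}^{-1}$ at $0$ and $1$ by limits, and set $-\infty+\infty=-\infty$. A strictly increasing transformation of $f_v$ leaves $\tilde p_v$ unchanged, so we omit the outer function used by Loper et al.

The *power mean* with exponent $r$ takes $H^{-1}(p)$ equal to $p^r$, $\log p$ or $-p^r$, according as $r>0$, $r=0$ or $r<0$. The *Cauchy combination* takes $H^{-1}(p)=\tan\{\pi(p-1/2)\}$. The *stable combination* of index $a\in(0,1)$ takes $H$ to be the distribution function of $-Z$, where $Z$ is positive $a$-stable. The case $a=1/2$ is the Lévy combination.

## 4 False Discovery Rate Control with Smoothed Statistics

### 4.1 The selection procedure

Let $L$ be the number of leaves and $L_0$ the number of null leaves. Put $\ell_v=m_v=1$ at the leaves, and elsewhere
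$$\ell_v=\sum_{c\in\mathrm{children}(v)}\frac{\ell_c}{|\mathrm{parents}(c)|},\qquad m_v=1+\sum_{c\in\mathrm{children}(v)}\frac{m_c}{|\mathrm{parents}(c)|}.$$
The depth $d_v$ is the number of nodes on a longest path from a root to $v$.

DAGGER visits the depths in order. Write $R_{1:d}$ for the number of rejections at depths up to $d$. A node at depth $d$ is eligible if all its parents have been rejected, and its thresholds are
$$\alpha_v(k)=\alpha\,\frac{\ell_v}{L}\,\frac{m_v+k+R_{1:d-1}-1}{m_v}.$$
The procedure finds the largest $k\ge1$ such that at least $k$ eligible nodes satisfy $\tilde p_v\le\alpha_v(k)$, and rejects those nodes. If there is no such $k$, it rejects nothing at that depth.

The vector $\tilde p$ is *PRDS on $v$* if $\mathrm{pr}(\tilde p\in D\mid\tilde p_v=t)$ is nondecreasing in $t$ for every nondecreasing set $D$ (Benjamini and Yekutieli, 2001). It is *weakly PRDS on $v$* if the same holds with conditioning on $\tilde p_v\le t$. The first property implies the second, and the second is the condition used by Ramdas et al. (2019).

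### 4.2 Sufficient conditions

**Theorem 1.** *Suppose that each node $v$ uses a smoother (1), with arbitrary weights, of one of the following types.*

*(i) Every distribution function $H_{vc}$ is log-concave.*

*(ii) The smoother is a power mean with exponent $r_v\le-2$.*

*(iii) The smoother is a stable combination with index $a_v\le1/2$.*

*Then DAGGER applied to $\tilde p$ satisfies $\mathrm{FDR}\le\alpha L_0/L\le\alpha$ on every graph. In the uniform case, $\tilde p$ is weakly PRDS on every null node, and PRDS on every null node of type (ii).*

A log-concave density has a log-concave distribution function, so type (i) contains the whole class in Theorem 1 of Loper et al. The condition says exactly that $H_{vc}^{-1}(p)$ is a convex function of $\log p$. It holds for all power means with $r\ge0$, while the density condition holds only for $0\le r\le1$.

**Remark 1.** For type (i), weak PRDS cannot be strengthened to PRDS. Take a null node with one child, equal weights and $r>1$. The two variables $X_i=p_i^r$ have density $bx^{b-1}$ on $(0,1)$, where $b=1/r<1$. Given $X_1+X_2=1$, the variable $X_2$ is $\mathrm{Beta}(b,b)$ and exceeds $1-\delta$ with probability of order $\delta^b$. Given $X_1+X_2=3/2$, it has a bounded density, so this probability is $O(\delta)$. The conditional probabilities are continuous in the sum on $(0,1]$ and on $(1,2)$, so for small $\delta$ no version of them is monotone.

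### 4.3 Necessary conditions

Call a distribution function $H$ *valid* if DAGGER, with $H_{vc}=H$ at all nodes, has $\mathrm{FDR}\le\alpha$ for every graph, all weights, every $\alpha\in(0,1)$ and every distribution satisfying Assumption 1.

**Theorem 2.**

*(a) If $H$ has a finite mean, then $H$ is valid if and only if it is log-concave.*

*(b) The power mean with exponent $r\in\mathbb R$ is valid if and only if $r\le-2$ or $r\ge0$.*

*(c) The Cauchy combination is not valid. For every $\kappa'<17/16$ and all sufficiently small $\alpha$, its FDR can exceed $\kappa'\alpha$.*

*Each of these failures occurs for all sufficiently small $\alpha$, in the uniform case, on a graph with three layers. In (b) and (c), all weights can be taken equal.*

The counterexamples use exactly calibrated $p$-values, so they are caused by dependence alone. They also require nodes that share a descendant, as the next observation shows.

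**Proposition 1.** *If every node has at most one parent, then in the uniform case $\mathrm{FDR}\le\alpha L_0/L$ for all measurable smoothing functions $f_v(p_{\mathcal C_v})$.*

Theorem 1 and Proposition 1 are proved in Appendix A, and Theorem 2 in Appendix B.

## 5 Discussion

### 5.1 Choosing a smoother

On a forest, any combination rule may be used. On a general graph, an analyst who wants sensitivity to a few strong descendants can use the Lévy combination or a power mean with $r\le-2$. Both retain the unreshaped DAGGER thresholds. Familywise error control needs only marginal validity, so it is unaffected by our counterexamples.

### 5.2 Open questions

Theorem 2 classifies all laws with a finite mean and all power means, but not all laws with an infinite mean. We have not determined the largest possible FDR inflation for the harmonic mean or the Cauchy combination. All our guarantees assume independence of the original null $p$-values.

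## Appendix A. Positive dependence of merged $p$-values

We say that a family of laws on $\mathbb R^n$ *increases* with a parameter if the expectation of every bounded nondecreasing function is nondecreasing in that parameter. Section A.1 reduces Theorem 1 to a property of a single smoother. Sections A.2 and A.3 establish this property, and Section A.4 completes the proofs. Three standard tools, Lemmas 4–6, are collected in Section A.5.

### A.1 A generic result

The telescoping argument below is that of Benjamini and Yekutieli (2001) and Blanchard and Roquain (2008).

**Theorem 3.** *Suppose that every $q_v$ is nondecreasing. For each null $v$, let $U$ have independent uniform coordinates indexed by $\mathcal C_v$. Assume that $q_v(U)$ is uniform and that the law of $U$ given $q_v(U)\le t$ increases with $t$. Then $\mathrm{FDR}\le\alpha L_0/L$.*

*In the uniform case, $\tilde p$ is weakly PRDS on every null $v$. It is PRDS on $v$ if the law of $U$ given $q_v(U)=t$ increases with $t$.*

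*Proof.* Fix a null $v$ and condition on the $p$-values outside $\mathcal C_v$. By Assumption 1, we may write $p_c=Q_c(U_c)$ for $c\in\mathcal C_v$, where the quantile function $Q_c$ is nondecreasing and $Q_c(u)\ge u$. Hence $\tilde p_v\ge q:=q_v(U)$.

The threshold $\tau_v$ of Lemma 4 is a nonincreasing function of $U$ with finitely many values $0<t_1<\dots<t_k$. Therefore
$$E\,\frac{1(q\le\tau_v)}{\tau_v}\le\sum_{j=1}^k\mathrm{pr}(\tau_v=t_j\mid q\le t_j).$$
Each event $\{\tau_v\le t_{j-1}\}$ is nondecreasing in $U$. For $j\ge2$, the $j$th term is thus at most
$$\mathrm{pr}(\tau_v\le t_j\mid q\le t_j)-\mathrm{pr}(\tau_v\le t_{j-1}\mid q\le t_{j-1}).$$
The sum telescopes to at most one, and Lemma 4 gives the FDR bound.

In the uniform case, independence shows that $\mathrm{pr}(\tilde p\in D\mid p_{\mathcal C_v}=u)$ is nondecreasing in $u$ for every nondecreasing $D$. Both PRDS statements follow. ∎

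### A.2 Sums with log-concave distribution functions

A continuous distribution function $H$ is log-concave if and only if, for each $\delta>0$, the ratio $H(x-\delta)/H(x)$ is nondecreasing on $\{H>0\}$.

**Theorem 4.** *Let $X_1,\dots,X_n$ be independent with continuous log-concave distribution functions, and let $S$ be their sum. Then the law of $(X_1,\dots,X_n)$ given $S\le s$ increases with $s$ on $\{s:\mathrm{pr}(S\le s)>0\}$.*

*Proof.* We prove by induction both this claim and the log-concavity of $K(s)=\mathrm{pr}(S\le s)$. The case $n=1$ is immediate. Let $H$ and $G$ be the distribution functions of $X_1$ and $T=X_2+\dots+X_n$. Both are continuous and log-concave.

Given $S\le s$, the variable $X_1$ has law $G(s-x)\,dH(x)/K(s)$. For $s<s'$, the ratio $G(s-x)/G(s'-x)$ is nonincreasing in $x$. Hence this law increases with $s$.

Next, for any $y$,
$$\mathrm{pr}(s-X_1>y\mid S\le s)=\frac{E\,H\{s-\max(y,T)\}}{E\,H(s-T)}.$$
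This vanishes if $H(s-y)=0$. Otherwise it equals $\{G(y)+b_1(s)\}/\{b_2(s)+b_1(s)\}$, where
$$b_1(s)=E\left[\frac{H(s-T)}{H(s-y)};\,T>y\right],\qquad b_2(s)=E\left[\frac{H(s-T)}{H(s-y)};\,T\le y\right].$$
By log-concavity, $b_1$ is nondecreasing and $b_2$ is nonincreasing. Since also $b_2\ge G(y)$, the quotient is nondecreasing in $s$. So the conditional law of $s-X_1$ increases with $s$, and Lemma 5 gives the claim.

Finally,
$$\frac{K(s-\delta)}{K(s)}=E\left[\frac{G(s-X_1-\delta)}{G(s-X_1)}\,\Big|\,S\le s\right].$$
The integrand is a nondecreasing function of $s-X_1$. The ratio is therefore nondecreasing in $s$, and $K$ is log-concave. ∎

### A.3 Sums of Pareto variables

Fix $0<a\le1/2$. Let $Z_1,Z_2,\dots$ be independent with density $a(1+y)^{-a-1}$ on $y>0$. A *Pareto sum with $k$ terms* is a variable $T=\sum_{j=1}^kw_jZ_j$ with all $w_j>0$. We denote its density by $g_T$.

**Theorem 5.** *Let $Y_j=w_jZ_j$ with $w_j>0$, and let $S=Y_1+\dots+Y_n$. The law of $(Y_1,\dots,Y_n)$ given $S=s$ increases with $s>0$.*

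The proof uses three lemmas. We begin by representing $g_T$ as a Laplace transform. Integration by parts shows that $\psi(z)=Ee^{-zZ_1}$ equals
$$\psi(z)=1-\Gamma(1-a)z^ae^z+z\int_0^1x^{-a}e^{z(1-x)}\,dx .$$
This formula extends $\psi$ analytically to $|\arg z|<\pi$, and continuously to the origin and to both sides of the cut.

In the integral defining $\psi$, rotate the ray of integration to $\arg y=-\tfrac34\arg z$. On this ray $|1+y|\ge2^{-1/2}$ and $\mathrm{Re}(zy)\ge2^{-1/2}|zy|$. Hence $|\psi(z)|\le C/|z|$ throughout the cut plane, and $\psi$ is bounded there.

For $u>0$, write $\Lambda(u)=\psi(ue^{-i\pi})=A(u)+iB(u)$. Then
$$\begin{aligned}1-A(u)&=\Gamma(1-a)\cos(\pi a)\,u^ae^{-u}+u\int_0^1x^{-a}e^{-u(1-x)}\,dx,\\ B(u)&=\Gamma(1-a)\sin(\pi a)\,u^ae^{-u}>0.\end{aligned}\tag{2}$$
A dot will denote the operator $u\,d/du$. Differentiating (2) gives
$$\dot\Lambda=(a-u)\Lambda-a. \tag{3}$$

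Put $\Lambda_T(u)=\prod_{j\le k}\Lambda(w_ju)$. Cauchy's formula on a keyhole contour gives
$$Ee^{-zT}=\frac1\pi\int_0^\infty\frac{\mathrm{Im}\,\Lambda_T(u)}{z+u}\,du\qquad(z>0).$$
Since $\Lambda$ is bounded and $B$ decays exponentially, $\mathrm{Im}\,\Lambda_T$ decays exponentially. Fubini's theorem and uniqueness of Laplace transforms yield
$$g_T(t)=\frac1\pi\int_0^\infty e^{-ut}\,\mathrm{Im}\,\Lambda_T(u)\,du. \tag{4}$$
In particular, $g_T$ extends analytically to a neighbourhood of $[0,\infty)$. It is the convolution of $k$ densities that are positive and continuous at $0$. Thus $g_T(t)\sim ct^{k-1}$ as $t\downarrow0$, with $c>0$.

**Lemma 1.** *We have $|A|<1$. The argument $\phi=\arg\Lambda\in(0,\pi)$ satisfies $\dot\phi>0$ and $\dot\phi\ge\frac a2|\sin2\phi|$.*

*Proof.* Since $\cos(\pi a)\ge0$, equation (2) gives $A<1$. For the lower bound, use
$$\Gamma(1-a)\le\frac1{1-a},\qquad\cos(\pi a)\le\pi(\tfrac12-a)\le2-4a,\qquad u^ae^{-u}\le1.$$
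For $u\le2a$, these give
$$1-A(u)<\frac{2-4a}{1-a}+\frac{2a}{1-a}=2.$$
If $A$ first reached $-1$ at some $u>2a$, then (3) would give $\dot A=u-2a>0$ there, which is impossible. So $A>-1$.

By (3), $\dot\phi=\mathrm{Im}(\dot\Lambda/\Lambda)=a\sin\phi/|\Lambda|>0$. The last claim follows from $|\Lambda|\,|\cos\phi|=|A|<1$. ∎

Let $\Phi(u)=\sum_{j\le k}\phi(w_ju)$, so that $\Lambda_T=|\Lambda_T|e^{i\Phi}$. This function is strictly increasing and takes values in $(0,k\pi)$. Lemma 1 and the inequality $|\sin(x+y)|\le|\sin x|+|\sin y|$ give
$$\dot\Phi\ge\tfrac a2|\sin2\Phi|. \tag{5}$$

**Lemma 2.** *If $T$ and $X$ are independent Pareto sums, then $g_{T+X}/g_T$ is increasing on $(0,\infty)$.*

*Proof.* Adding the terms of $X$ one at a time and rescaling, we may assume that $X$ is a single term of weight one. Let $T$ have $k$ terms and fix $\lambda>0$. Since $B>0$, we can write $\lambda-\Lambda=\rho e^{-i\xi}$ with $\rho>0$ and $\xi\in(0,\pi)$. By (4),
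$$\lambda g_T(t)-g_{T+X}(t)=\frac1\pi\int_0^\infty e^{-ut}\,|\Lambda_T|\,\rho\,\sin(\Phi-\xi)\,du. \tag{6}$$

Equation (3) gives
$$\dot\xi=\mathrm{Im}\,\frac{\dot\Lambda}{\lambda-\Lambda}=\{(a-u)\lambda-a\}\,\frac{\sin\xi}{\rho}.$$
By Lemma 1,
$$(a-u)\lambda-a<a(\lambda-1)<a(\lambda-A)=a\rho\cos\xi.$$
Hence $\dot\xi<\frac a2\sin2\xi$.

Wherever $\Phi-\xi$ is a multiple of $\pi$, we have $\sin2\xi=\sin2\Phi$, so (5) gives $\dot\Phi-\dot\xi>0$ there. Consequently $\Phi-\xi$ takes each multiple of $\pi$ at most once. Its range lies in $(-\pi,k\pi)$, so $\sin(\Phi-\xi)$ has at most $k$ zeros.

By Lemma 6, the function (6) has at most $k$ zeros in $[0,\infty)$, counted with multiplicity. The origin is a zero of order $k-1$, which leaves at most one positive zero. As $\lambda$ was arbitrary, the positive continuous function $g_{T+X}/g_T$ is injective. It tends to $0$ at the origin, so it is increasing. ∎

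**Lemma 3.** *If $T$ and $X$ are independent Pareto sums, then the law of $X$ given $X+T=s$ increases with $s$.*

*Proof.* Let $S=X+T$ and fix $s>0$. Put
$$\lambda=-g_S'(s)/g_S(s),\qquad\Delta=g_T'+\lambda g_T.$$
Lemma 2 gives $g_T'(s)/g_T(s)\le g_S'(s)/g_S(s)$, that is, $\Delta(s)\le0$. We claim that for some $t^*\in[0,s]$,
$$\Delta\ge0\ \text{ on }(0,t^*),\qquad\Delta\le0\ \text{ on }(t^*,s). \tag{7}$$

If $T$ has one term, then $g_T'/g_T$ is increasing and we can take $t^*=0$. Suppose that $T$ has $k\ge2$ terms. By (4),
$$\Delta(t)=\frac1\pi\int_0^\infty e^{-ut}(\lambda-u)\,|\Lambda_T|\sin\Phi\,du .$$
Here $\sin\Phi$ has at most $k-1$ zeros, so Lemma 6 allows $\Delta$ at most $k$ zeros in $[0,\infty)$. The origin is a zero of order $k-2$, and $\Delta$ is positive immediately to its right. Thus $\Delta$ has at most two positive zeros.

If $\Delta(t_1)<0<\Delta(t_2)$ for some $0<t_1<t_2<s$, there would be a zero in each of $(0,t_1)$, $(t_1,t_2)$ and $(t_2,s]$. This contradiction proves (7).

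For $0<x<s$, differentiation gives
$$\frac{\partial}{\partial s}\,\mathrm{pr}(X\le x\mid S=s)=\frac{I(x)}{g_S(s)},\qquad I(x)=\int_0^xg_X(y)\,\Delta(s-y)\,dy.$$
By (7), $I$ is first nonincreasing and then nondecreasing on $[0,s]$. We have $I(0)=0$. Differentiating $g_S=g_X*g_T$ shows that $I(s)=-g_X(s)g_T(0)\le0$. Hence $I\le0$ on $[0,s]$.

The conditional probability is therefore nonincreasing in $s>x$, and it equals one for $s\le x$. ∎

*Proof of Theorem 5.* The case $n=1$ is trivial. For $n\ge2$, Lemma 3 applies with $X=Y_1$ and also with $X=Y_2+\dots+Y_n$. Given $S=s$, the laws of $Y_1$ and of $s-Y_1$ therefore both increase with $s$. The result follows by Lemma 5 and induction. ∎

### A.4 Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* We check the hypotheses of Theorem 3. Every $q_v$ is nondecreasing, and $q_v(U)$ is uniform because $F_v$ is continuous. Coordinates of weight zero are independent of the conditioning event and can be integrated out.

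For type (i), the variables $X_c=w_{vc}H_{vc}^{-1}(U_c)$ have continuous log-concave distribution functions, and $U_c$ is an increasing function of $X_c$. The events $\{q_v(U)\le t\}$ have the form $\{\sum_cX_c\le s\}$, with $s$ increasing in $t$. Theorem 4 applies.

For type (ii), put $a=-1/r_v\le1/2$. The variables $Y_c=w_{vc}(U_c^{r_v}-1)$ are as in Theorem 5. Each $U_c$ is a decreasing function of $Y_c$, and $q_v(U)$ is a strictly decreasing function of $\sum_cY_c$. So the law of $U$ given $q_v(U)=t$ increases with $t$. Averaging gives the same conclusion for the law given $q_v(U)\le t$.

For type (iii), put $a=a_v$. The sum $k^{-1/a}(Z_1+\dots+Z_k)$ converges in law to a positive $a$-stable variable, whose scale is immaterial here. Let $X_c^{(k)}$ be independent copies of this sum multiplied by $w_{vc}$. Theorem 5, applied to all their summands, shows that
$$E\Big[h(X^{(k)})\ \Big|\ \sum_cX_c^{(k)}\ge s\Big]$$
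is nondecreasing in $s$ for every bounded continuous nondecreasing $h$. The limiting sum has a continuous law with unbounded support, so this monotonicity passes to the limit. Such functions $h$ determine the stochastic order. Reversing directions as for type (ii) completes the proof. ∎

*Proof of Proposition 1.* Fix a null $v$. In a forest, the only smoothed $p$-values at depths up to $d_v$ that involve $p_{\mathcal C_v}$ belong to $v$ and its ancestors. Let $\tau_v^0$ be the value of $\tau_v$ from Lemma 4 after those smoothed $p$-values are set to zero. Then $\tau_v^0$ is independent of $p_{\mathcal C_v}$.

If $v$ is rejected, so are its ancestors. Lowering the $p$-values of rejected nodes does not change the outcome of any step-up stage, so $\tau_v=\tau_v^0$ on this event. Since $\tilde p_v$ is super-uniform,
$$E\,\frac{1(v\text{ rejected})}{\tau_v}\le E\,\frac{1(\tilde p_v\le\tau_v^0)}{\tau_v^0}\le1.$$
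Lemma 4 completes the proof. ∎

### A.5 Technical lemmas

The first lemma is a pathwise form of the argument of Lynch and Guo (2016) and Ramdas et al. (2019). Write $V$ and $R$ for the numbers of false and total rejections.

**Lemma 4.** *Let*
$$\tau_v=\alpha\,\frac{\ell_v}{L}\,\frac{m_v+\max(R_{1:d_v},1)-1}{m_v}.$$
*Then $\tau_v$ is nonincreasing in $\tilde p$, and rejection of $v$ implies $\tilde p_v\le\tau_v$. There are constants $\beta_v\ge0$ with $\sum_{v\in\bar{\mathcal S}}\beta_v=L_0/L$ such that*
$$\frac{V}{\max(R,1)}\le\alpha\sum_{v\in\bar{\mathcal S}}\beta_v\,\frac{1(v\text{ rejected})}{\tau_v}.$$

*Proof.* By induction on depth, lowering $\tilde p$ enlarges the eligible sets, the thresholds and the rejected sets. This gives the monotonicity. The second assertion is the rejection rule.

Start a walk at a node $c$ and repeatedly move to a uniformly chosen parent, stopping at a root. Let $\omega_{vc}$ be the probability that the walk visits $v$. The recursions in Section 4.1 give
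$$m_v=\sum_c\omega_{vc},\qquad\ell_v=\sum_{c\text{ leaf}}\omega_{vc}.$$
Let $\pi_v$ be the fraction of parents of $v$ that are nonnull, with $\pi_v=1$ at a root. A walk from a null node has exactly one last null node, and a walk from a nonnull node has none. Therefore
$$\sum_{v\in\bar{\mathcal S}}\pi_v\omega_{vc}=1(c\in\bar{\mathcal S}).$$
It follows that $\sum_{v\in\bar{\mathcal S}}\pi_v\ell_v=L_0$. It also follows that $V=\sum_{v\in\bar{\mathcal S}}\pi_vV_v$, where $V_v=\sum_{c\text{ rejected}}\omega_{vc}$.

If $v$ is not rejected, then $V_v=0$. Otherwise $1\le V_v\le m_v$, and $v$ has at least $V_v-1$ rejected proper descendants. Hence
$$\frac{V_v}{R}\le\frac{V_v}{V_v+R_{1:d_v}-1}\le\frac{m_v}{m_v+R_{1:d_v}-1}=\frac{\alpha\ell_v}{L\tau_v}.$$
Take $\beta_v=\pi_v\ell_v/L$. ∎

The next lemma is Efron's induction step, stated for both kinds of conditioning.

**Lemma 5.** *Let $X_1,\dots,X_n$ be independent, with $T=X_2+\dots+X_n$ and $S=X_1+T$. Let $\diamond$ stand for either $=$ or $\le$. Suppose that the law of $(X_2,\dots,X_n)$ given $T\diamond t$ increases with $t$. Suppose also that, given $S\diamond s$, the laws of $X_1$ and of $s-X_1$ increase with $s$. Then the law of $(X_1,\dots,X_n)$ given $S\diamond s$ increases with $s$.*

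*Proof.* Let $x_s(u)$ be the quantile function of $X_1$ given $S\diamond s$. By assumption, $x_s(u)$ and $s-x_s(u)$ are nondecreasing in $s$. For bounded nondecreasing $h$, the function
$$\gamma(x,t)=E[h(x,X_2,\dots,X_n)\mid T\diamond t]$$
is nondecreasing in both arguments. Independence gives
$$E[h(X_1,\dots,X_n)\mid S\diamond s]=\int_0^1\gamma\{x_s(u),\,s-x_s(u)\}\,du,$$
which is nondecreasing in $s$. ∎

The last lemma is Descartes' rule of signs for Laplace transforms (Pólya and Szegő, 1976, Part V).

**Lemma 6.** *Let $\sigma$ be bounded and continuous on $(0,\infty)$, with exponential decay and at most $k$ zeros. Then $g(t)=\int_0^\infty e^{-ut}\sigma(u)\,du$ has at most $k$ zeros in $[0,\infty)$, counted with multiplicity.*

*Proof.* Use induction on the number of sign changes of $\sigma$. If there are none, $g$ has no zeros. If $\sigma$ changes sign at $u_0$, then $e^{-u_0t}(e^{u_0t}g)'$ is the transform of $(u_0-u)\sigma(u)$, which has one fewer sign change. Apply Rolle's theorem. ∎

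## Appendix B. Proof of Theorem 2

The positive assertions follow from Theorem 1. We prove the negative ones.

### B.1 A graph that detects nonmonotonicity

Let $U_1,U_2$ be independent uniforms and let $\epsilon>0$. Write $q=q(U_1,U_2)$ for the smoothed $p$-value obtained from $H^{-1}(U_1)+\epsilon H^{-1}(U_2)$.

**Lemma 7.** *Suppose that for some $u\in(0,1)$ and $0<t_0<t_1\le1$,*
$$\kappa:=\mathrm{pr}(U_2>u\mid q\le t_0)+\mathrm{pr}(U_2\le u\mid q\le t_1)>1 .$$
*Let $\kappa'<\kappa$. For all sufficiently small $\alpha$, there are a graph with three layers, weights, and a distribution with uniform nulls for which $\mathrm{FDR}>\kappa'\alpha$. If $\epsilon=1$ and $H^{-1}(0)=-\infty$, all weights can equal one.*

*Proof.* Fix an integer $N$, and define $K_0,K_1$ by
$$K_0=\lceil(N+2)t_0/\alpha\rceil,\qquad K_0+K_1=\lceil(N+2)t_1/\alpha\rceil .$$
For small $\alpha$, both are positive. The graph has the following layers.

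- The roots form two sets $\mathcal A$ and $\mathcal B$, of sizes $K_0$ and $K_1$.
- The middle layer contains $v_1,\dots,v_N$, whose parents are all of $\mathcal A$, and a node $z$, whose parents are all of $\mathcal B$.
- There is one leaf $o$, which is a child of every middle node.

The nulls are $v_1,\dots,v_N$ and $o$. Each $v_i$ uses weights $(1,\epsilon)$, so that $\tilde p_{v_i}=q(p_{v_i},p_o)$. Nodes in $\mathcal A$ have $p$-value zero, and $p_z=1/2$. In the equal-weight case, the smoothed $p$-values in $\mathcal A$ are then zero. In the general case, we obtain the same by giving these nodes weight zero on their proper descendants.

For $b\in\mathcal B$, let $\theta=\alpha_b(K_0+K_1)$. Since $L=1$ and $m_b\ge1$,
$$0<\theta\le\frac{\alpha(K_0+K_1)}{(N+1)K_1},$$
which tends to zero with $\alpha$. We give all nodes of $\mathcal B$ the same constant $p$-value and the same weights, chosen so that
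$$\tilde p_b\le\theta\iff p_o\le u. \tag{8}$$

In the equal-weight case, solve
$$H^{-1}(p_b)+H^{-1}(1/2)+H^{-1}(u)=F_b^{-1}(\theta).$$
This is possible for small $\theta$, because the right side tends to $-\infty$.

In the general case, take $p_b=\theta/2$ and weights $(1,0,\eta)$ on $(b,z,o)$. At $p_o=u$, the value of $\tilde p_b$ is continuous in $\eta$. Its limits are $\theta/2$ as $\eta\downarrow0$ and $u>\theta$ as $\eta\to\infty$. Choose $\eta$ so that this value is $\theta$.

In both cases $F_b$ is strictly increasing where $0<F_b<1$, which gives (8).

The number of rejected roots is now $R_{1:1}=K_0+K_11(p_o\le u)$. Let $\tau=t_1$ if $p_o\le u$, and $\tau=t_0$ otherwise. Every $v_i$ is eligible, with $\ell_{v_i}=1/(N+1)$ and $m_{v_i}=(N+2)/(N+1)$. Hence
$$\alpha_{v_i}(1)\ge\frac{\alpha R_{1:1}}{N+2}\ge\tau,$$
and every $v_i$ with $\tilde p_{v_i}\le\tau$ is rejected. On the other hand,
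$$R\le R_{1:1}+N+2\le(N+3)(\tau+\alpha)/\alpha.$$
Since $E\{1(\tilde p_{v_i}\le\tau)/\tau\}=\kappa$, we obtain
$$\mathrm{FDR}\ge\alpha\kappa\,\frac{N}{N+3}\,\frac{t_0}{t_0+\alpha}.$$
Choose $N$ large and then $\alpha$ small. ∎

### B.2 Laws with a finite mean

Let $H$ have a finite mean, and suppose that the hypothesis of Lemma 7 fails for all $\epsilon,u,t_0,t_1$. We show that $H$ is log-concave, which proves part (a).

Let $X\sim H$ and let $x$ be its median. Define
$$K_\epsilon(s)=E\,H(s-\epsilon X),\qquad J_\epsilon(s)=E[H(s-\epsilon X)\mid X\le x].$$
Then $J_\epsilon\ge K_\epsilon$, and
$$\frac{J_\epsilon(s)}{2K_\epsilon(s)}=\mathrm{pr}\{U_2\le1/2\mid q\le K_\epsilon(s)\}.$$
By supposition, this ratio is nonincreasing on $\{K_\epsilon>0\}$. So is $\rho_\epsilon=(J_\epsilon-K_\epsilon)/(\epsilon K_\epsilon)$.

For $s_1<s_2$, the quantity
$$\epsilon^{-1}\int_{s_1}^{s_2}\{H(s-\epsilon y)-H(s)\}\,ds$$
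is bounded by $2|y|$ in absolute value, and tends to $-y\{H(s_2)-H(s_1)\}$ as $\epsilon\downarrow0$. By dominated convergence, the nonnegative measures $\epsilon^{-1}(J_\epsilon-K_\epsilon)\,ds$ converge weakly on compact intervals to $c\,dH$, where $c=EX-E[X\mid X\le x]>0$.

Also, $K_\epsilon\to H$ uniformly. Whenever $H(s_1)>0$, it follows that
$$\int_{s_1}^{s_2}\rho_\epsilon(s)\,ds\longrightarrow c\,\{\log H(s_2)-\log H(s_1)\}.$$
For small $\epsilon$, the left side is concave in $s_2$. Hence $\log H$ is concave. ∎

### B.3 The Cauchy combination and power means with $-2<r<0$

Take $\epsilon=1$. In both cases $H^{-1}(0)=-\infty$, and $q$ is a decreasing function of $S=X_1+X_2$, where $X_i$ is a decreasing function of $U_i$. For the Cauchy combination, $X_i$ is standard Cauchy. For the power mean, $X_i=U_i^r-1$ has survival function $(1+x)^{-a}$ with $a=-1/r>1/2$.

In these variables, the quantity in Lemma 7 is
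$$\kappa=1+\mathrm{pr}(X_2<y\mid S\ge s_0)-\mathrm{pr}(X_2<y\mid S\ge s_1),\qquad s_0>s_1 .$$
Let $\bar F$ be the survival function of $X_1$. As $s\to\infty$, regular variation gives
$$\mathrm{pr}(S\ge s)\sim2\bar F(s),\qquad\mathrm{pr}(X_2<y,\,S\ge s)\sim\mathrm{pr}(X_2<y)\,\bar F(s).$$
Therefore, as $s_0\to\infty$,
$$\kappa\longrightarrow1+\tfrac12\mathrm{pr}(X_2<y)-\mathrm{pr}(X_2<y\mid S\ge s_1). \tag{9}$$

For the Cauchy law, take $y=-1$ and $s_1=0$. Then $\mathrm{pr}(X_2<-1)=1/4$, and symmetry gives
$$\mathrm{pr}(X_2<-1,\,S\ge0)=\int_0^{1/4}v\,dv=\frac1{32}.$$
The limit in (9) is $1+1/8-1/16=17/16$. Lemma 7 proves part (c).

For the power mean, the limit in (9) exceeds one exactly when
$$\mathrm{pr}(S\ge s_1\mid X_2<y)<\tfrac12\mathrm{pr}(S\ge s_1).$$
As $y\downarrow0$, the left side tends to $\bar F(s_1)$. It thus suffices to find $s$ with $\mathrm{pr}(S\ge s)>2\bar F(s)$. The existence of such an $s$ is known (Shneer, 2026), and we include the short computation. We have
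$$\mathrm{pr}(S\ge s)-2\bar F(s)=\mathrm{pr}\{\max(X_1,X_2)<s\le S\}-\bar F(s)^2 .$$
Multiply by $s^{2a}$ and let $s\to\infty$. The last term tends to $1$. By monotone convergence, the first term on the right tends to
$$\iint_{x_1,x_2\le1<x_1+x_2}a^2(x_1x_2)^{-a-1}\,dx_1\,dx_2 .$$
Under the substitution $y_i=x_i^{-a}$, this is the area of
$$\{(y_1,y_2)\in[1,\infty)^2:\ y_1^{-1/a}+y_2^{-1/a}>1\}.$$
At $a=1/2$, the area is
$$\int_1^\infty\Big(\frac{y}{\sqrt{y^2-1}}-1\Big)\,dy=1.$$
For $a>1/2$, the region is larger by a set of positive area. Hence $\mathrm{pr}(S\ge s)>2\bar F(s)$ for all large $s$, and Lemma 7 proves part (b). ∎
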